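# The range of Kennedy–O'Hagan calibration over stationary kernels: attainability, instability and one-dimensional bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a cheap computer code, noiseless data and a fixed correlation function, the likelihood version of Kennedy–O'Hagan (KO) calibration converges to the parameter whose discrepancy has the smallest native norm. We ask which parameters arise as this limit when the correlation function is only required to be stationary. The input region is convex and compact, and the discrepancies lie in the native space of a Matérn kernel. With two or more control variables, we show that squared stationary native norms approximate every bounded nonnegative quadratic form on that space, subject to one restriction: if the region is centrally symmetric, even and odd functions remain orthogonal. Consequently, any parameter value satisfying explicit smoothness and linear independence conditions is exactly the KO limit for a Matérn kernel plus finitely many cosines. Under a further condition, automatic for codes linear in the parameter, the correlation function can be taken arbitrarily close to any given continuous stationary one. With one control variable these conclusions fail. There we characterize the pairs of functions whose native inner product is always nonnegative, and obtain sharp kernel-free bounds on the KO limit for a class of one-parameter linear codes.

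## 1. Introduction

A computer model of a physical system usually has inputs that the experimenter can neither set nor measure. Choosing them so that the code agrees with physical observations is called *calibration*. Kennedy and O'Hagan [7] model the remaining misfit, or *discrepancy*, as a Gaussian process. Its correlation function is chosen by the analyst and is usually stationary.

Tuo and Wu [16] proved that a likelihood version of this method converges to the minimizer of the native norm of the discrepancy, which can be far from the best $L_2$ fit. Tuo, Wang and Wu [15] obtained the same limit for noisy data, and Zhang and Wang [19] placed it in a family of Sobolev-type targets. Brynjarsdóttir and O'Hagan [2] illustrated the influence of the discrepancy prior. Other authors steer the estimate toward a chosen target with specially constructed nonstationary kernels [6, 11, 14]. See [9] for a recent overview.

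These works show that the limit depends on the kernel. To our knowledge, the extent of this dependence has not been determined. A stationary kernel is a function of $d$ variables rather than $2d$, and it favors no location. One might hope that stationarity confines the limit to a reasonable set, or at least that nearby correlation functions give nearby limits. Our *main purpose* is to decide whether this is so.

A small example illustrates the answer. Let the physical response be $e^{x_1}$ and the code be $\theta e^{2x_1}$. On $[-1,1]$, every stationary kernel whose native space contains the two exponentials gives a limit between $0$ and $1$. Now add a second control variable $x_2\in[-1,1]$ that affects neither function. Then every real number is the limit for some stationary correlation function, and that function can be taken arbitrarily close to a given one.

The nearest questions that we know concern the range of weighted least squares estimates over all weights [5] and the brittleness of Bayesian inference under perturbation of the prior [10]. It is also well known that uniformly close covariances can behave differently in dense interpolation [13]. Here the kernel stays stationary, keeps the native space of a fixed Matérn kernel, and is chosen independently of the design.

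Sections 2 and 3 introduce the notation and the problem. Section 4 treats two or more control variables. Its key result, Theorem 4.1, identifies all limits of stationary native inner products on a Matérn native space, and Theorem 4.2 uses it to prescribe the KO limit. Section 5 treats one control variable, where power series with nonnegative coefficients create restrictions. Section 6 discusses noise and the limitations of the results. The longer proofs are in two appendices.

## 2. Preliminaries

Let $\Omega\subset\mathbf R^d$ be convex and compact with nonempty interior. A *stationary kernel* is a real, even, continuous and strictly positive definite function $\Phi$ on $\mathbf R^d$. The native space (reproducing kernel Hilbert space) of $\Phi(x-x')$ on $\Omega$ is denoted by $\mathcal N_\Phi(\Omega)$, with inner product $\langle\cdot,\cdot\rangle_\Phi$; see [17].

For a design $\mathcal D=\{x_1,\dots,x_n\}$, put $\mathbf\Phi=(\Phi(x_i-x_j))_{ij}$ and $f(\mathbf x)=(f(x_1),\dots,f(x_n))^{\rm T}$. Kernel interpolation is the orthogonal projection onto the span of the $\Phi(\cdot-x_i)$. Since $\Phi$ is continuous, these projections converge strongly to the identity as the fill distance $h(\mathcal D)=\max_{x\in\Omega}\min_i|x-x_i|$ tends to zero. Hence
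$$f(\mathbf x)^{\rm T}\mathbf\Phi^{-1}g(\mathbf x)\to\langle f,g\rangle_\Phi,\tag{2.1}$$
uniformly for $f,g$ in compact subsets of $\mathcal N_\Phi(\Omega)$.

Fix a Matérn correlation function $\Phi_0$ of any smoothness $\nu>0$. Write $H=\mathcal N_{\Phi_0}(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The space $H$ consists of the restrictions of functions in $H^{\nu+d/2}(\mathbf R^d)$. We use two standard consequences [1, 17].

- **P1:** For some integer $m$, we have $\|f\|\le C\|f\|_{C^m(\Omega)}$ for all $f\in C^m(\mathbf R^d)$.
- **P2:** The trigonometric polynomials, with arbitrary real frequencies, are dense in $H$.

We write $P_E$ for the orthogonal projection onto a closed subspace $E$, and $u\otimes u$ for the operator $f\mapsto\langle f,u\rangle u$.

A *cosine sum* is a finite sum $\Psi(x)=\sum_j a_j\cos(w_j\cdot x)$ with $a_j\ge0$. It defines an operator on $H$ by $(A_\Psi f)(x)=\langle f,\Psi(\cdot-x)\rangle$, that is,
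$$A_\Psi=\sum_j a_j\{\cos(w_j\cdot x)\otimes\cos(w_j\cdot x)+\sin(w_j\cdot x)\otimes\sin(w_j\cdot x)\}.$$
Its range $E_\Psi$ is spanned by the sines and cosines with $a_j>0$. All kernels that we construct belong to the class
$$\mathcal K=\{a\Phi_0+\Psi:\ a>0,\ \Psi\text{ a cosine sum}\}.$$
For $\Phi=a\Phi_0+\Psi$ we have $(aI+A_\Psi)\Phi_0(\cdot-x)=\Phi(\cdot-x)$. Therefore $\mathcal N_\Phi(\Omega)=H$ and
$$\langle f,g\rangle_\Phi=\langle R_\Phi f,g\rangle,\qquad R_\Phi=(aI+A_\Psi)^{-1}.\tag{2.2}$$

The centered Gaussian process on $\Omega$ with covariance $\Phi$ is the one with covariance $a\Phi_0$ plus an independent random element of $H$. By the Cameron–Martin theorem, their laws are mutually absolutely continuous.

## 3. Calibration Problem

### 3.1. The KO Limit

We work in the simplified setting of [16, Section 4.1]. The physical response $y^p$ is observed without error on $\mathcal D$. The code $y^s(x,\theta)$ is a known function, and $\theta$ ranges over a compact set $\Theta\subset\mathbf R^q$. The discrepancy
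$$\epsilon_\theta=y^p-y^s(\cdot,\theta)$$
is modeled as a centered Gaussian process with covariance $\sigma^2\Phi$. Maximizing the likelihood over $(\theta,\sigma^2)$ gives
$$\hat\theta_{KO}=\operatorname*{argmin}_{\theta\in\Theta}\ \epsilon_\theta(\mathbf x)^{\rm T}\mathbf\Phi^{-1}\epsilon_\theta(\mathbf x).\tag{3.1}$$

**Definition 3.1.** If $\|\epsilon_\theta\|_\Phi$ has a unique minimizer over $\Theta$, we call it the *KO limit* and denote it by $\theta'(\Phi)$.

If $\theta\mapsto\epsilon_\theta$ is continuous into $\mathcal N_\Phi(\Omega)$, then (2.1) gives $\hat\theta_{KO}\to\theta'(\Phi)$ along every sequence of designs with $h(\mathcal D)\to0$. Multiplying $\Phi$ by a constant changes neither quantity, so we do not require $\Phi(0)=1$.

### 3.2. Central Symmetry

Stationarity imposes one evident restriction. If $\Omega$ is symmetric about a point $o$, let $Jf(x)=f(2o-x)$. Since stationary kernels are even, $J$ is an isometry of each of their native spaces. Thus
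$$f_+=(f+Jf)/2\quad\text{and}\quad f_-=(f-Jf)/2$$
are always orthogonal. We call them the *parts* of $f$. If $\Omega$ is not centrally symmetric, we set $J=I$ and regard $f$ as its own only part.

**Definition 3.2.** An operator on $H$ is *admissible* if it is bounded, self-adjoint and nonnegative, and commutes with $J$.

If a stationary kernel has native space $H$, its inner product is represented by an admissible operator. Strong limits of sequences of such operators are also admissible.

## 4. Attainable Limits: Two or More Control Variables

### 4.1. Native Norms of Stationary Kernels

For $d\ge2$, central symmetry is the only restriction.

**Theorem 4.1.** *Let $d\ge2$ and let $B$ be admissible. Let $V\subset H$ be a finite-dimensional subspace with $JV=V$ and $\langle Bf,f\rangle>0$ for all nonzero $f\in V$. Then there exist $\Phi_j\in\mathcal K$ such that*

*(i) $R_{\Phi_j}\to B$ strongly;*

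*(ii) $\langle f,g\rangle_{\Phi_j}=\langle Bf,g\rangle$ for all $f,g\in V$ and all $j$.*

*If $\Psi$ is a cosine sum with $\Psi(0)=1$ and $B$ vanishes on $E_\Psi$, we can also arrange that*

*(iii) $\Phi_j/\Phi_j(0)\to\Psi$ uniformly on $\mathbf R^d$.*

In particular, every $J$-invariant inner product on a finite-dimensional $J$-invariant subspace of $H$ is exactly a stationary native inner product.

The proof constructs a set of frequencies on finitely many lines. The corresponding waves are nearly orthogonal to any prescribed finite set of functions. In a suitable weighted space of coefficients, they satisfy exactly one linear relation on $\Omega$. Moving finitely many frequencies slightly turns this relation into a small multiple of a prescribed function $g$, up to negligible terms. When the waves have large variances, they act like the nonstationary covariance $g(x)g(x')$.

### 4.2. Prescribing the KO Limit

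Fix $\theta_0\in\Theta$, and let $W$ be the span of the parts of $\epsilon_{\theta_0}$. It has dimension at most two. We use the following conditions.

- **A1:** The map $\theta\mapsto\epsilon_\theta$ is continuous from $\Theta$ to $H$. Near $\theta_0$ it is the restriction of a $C^2$ map, with partial derivatives $\dot\epsilon_1,\dots,\dot\epsilon_q$ at $\theta_0$.
- **A2:** The parts of $\epsilon_{\theta_0}$, together with $\dot\epsilon_1,\dots,\dot\epsilon_q$, are linearly independent.
- **A3:** $\epsilon_\theta\notin W$ for $\theta\ne\theta_0$.
- **A4:** There is a dense set of frequencies in $\mathbf R^d$, none of which occurs in a trigonometric polynomial belonging to any of the spaces $W+\mathbf R\epsilon_\theta$, $\theta\in\Theta$.

**Theorem 4.2.** *Let $d\ge2$. Under A1–A3, there exists $\Phi\in\mathcal K$ with $\theta'(\Phi)=\theta_0$. If A4 also holds, then for any continuous stationary correlation function $\Upsilon$ on $\mathbf R^d$ and any $\delta>0$, the kernel can be chosen to satisfy*
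$$\max_{x,x'\in\Omega}\left|\frac{\Phi(x-x')}{\Phi(0)}-\Upsilon(x-x')\right|<\delta .\tag{4.1}$$

Some condition like A3 is needed. If another discrepancy is obtained by multiplying each part of $\epsilon_{\theta_0}$ by a number in $[-1,1]$, no stationary kernel makes $\theta_0$ the unique minimizer. Condition A4 holds whenever the discrepancies span a finite-dimensional space, since only finitely many frequencies are then excluded.

**Corollary 4.3.** *Let $d\ge2$, $y^p\in H$ and $y^s(\cdot,\theta)=\sum_i\theta_ig_i$, with $g_1,\dots,g_q\in H$ linearly independent. Suppose that no part of $y^p$ equals the corresponding part of a function in $G=\operatorname{span}\{g_i\}$. Then, for all $\Upsilon$ and $\delta$ as above, every point of $\Theta$ is the KO limit of some $\Phi\in\mathcal K$ satisfying (4.1).*

*Proof.* Conditions A1 and A4 are immediate. If a linear combination of the parts of $\epsilon_{\theta_0}$ lies in $G$, taking parts shows that its coefficients vanish. This gives A2. It also gives A3, because $\epsilon_\theta-\epsilon_{\theta_0}$ is a nonzero element of $G$. $\square$

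When $\Omega$ is not centrally symmetric, the hypothesis says only that $y^p\notin G$, that is, the code is imperfect.

**Example 1.** Let $\Omega=[-1,1]^2$, $y^p=e^{x_1}$ and $y^s=\theta e^{2x_1}$, with $\Theta$ any compact interval. The even parts $\cosh x_1$ and $\cosh 2x_1$ are not proportional, and neither are the odd parts. Hence the KO limit takes every value in $\Theta$ on every uniform neighborhood of every continuous stationary correlation function.

The $L_2$ projection $\theta^*=\operatorname{argmin}_\theta\|\epsilon_\theta\|_{L_2(\Omega)}$ of [16] can be attained without A2 and A3.

**Theorem 4.4.** *Let $d\ge2$. Suppose that $\theta^*$ is unique and interior to $\Theta$, that A1 holds at $\theta^*$, and that the Hessian of $\|\epsilon_\theta\|^2_{L_2(\Omega)}$ there is positive definite. Then $\theta'(\Phi)=\theta^*$ for some $\Phi\in\mathcal K$.*

Thus one fixed stationary kernel makes KO calibration $L_2$-consistent for the given problem. That kernel depends on $y^p$, so the theorem does not provide an estimator.

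## 5. Attainable Limits: One Control Variable

Let $\Omega=[-1,1]$, and define
$$\mathcal M=\Big\{\sum_{k\ge0}a_kx^k:\ a_k\ge0,\ \sum_k a_k<\infty\Big\}.$$

**Theorem 5.1.** *Let $f,g\in H$. Then $\langle f,g\rangle_\Phi\ge0$ for all $\Phi\in\mathcal K$ if and only if, for each sign $s\in\{+,-\}$, at least one of the following holds:*

*(i) one of $f_s,g_s$ is a nonnegative multiple of the other;*

*(ii) $f_s$ and $g_s$ both lie in $\mathcal M$, or both lie in $-\mathcal M$.*

*In that case the inequality holds for every stationary kernel whose native space contains $f$ and $g$.*

For $d\ge2$ only alternative (i) remains. Indeed, if (i) fails for some part, take $u=f_s/\|f_s\|-g_s/\|g_s\|$ and apply Theorem 4.1 to $B=u\otimes u$, for which $\langle Bf,g\rangle<0$.

Applied to $g-f$ and $g+f$, Theorem 5.1 says exactly when $\|f\|_\Phi\le\|g\|_\Phi$ for all these kernels. It therefore decides when the ranking of two codes is independent of the kernel. It also bounds the KO limit.

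**Corollary 5.2.** *Let $y^p,g\in H$ with $g\ne0$, and let $y^s(\cdot,\theta)=\theta g$ with $\theta\in\mathbf R$ unrestricted. Then $\{\theta'(\Phi):\Phi\in\mathcal K\}$ is an interval.*

*(a) The interval is $\mathbf R$ if, for some sign $s$, $g_s\notin\mathcal M\cup(-\mathcal M)$ and $y^p_s$ is not a multiple of $g_s$.*

*(b) Suppose $g=\sum a_kx^k\in\mathcal M$ with all $a_k>0$, and $y^p=\sum b_kx^k$ with $\sum|b_k|<\infty$. Then the endpoints are $\inf_k b_k/a_k$ and $\sup_k b_k/a_k$. These bounds hold for every stationary kernel whose native space contains $y^p$ and $g$.*

*Proof.* We have $\theta'(\Phi)=\langle y^p,g\rangle_\Phi/\|g\|_\Phi^2$. By (2.2), this is continuous along segments in the convex set $\mathcal K$. A number $\tau$ is an upper bound exactly when $\langle\tau g-y^p,g\rangle_\Phi\ge0$ for all $\Phi$. In case (a), both alternatives of Theorem 5.1 fail for every $\tau$. In case (b), the condition of the theorem is equivalent to $\tau a_k\ge b_k$ for all $k$. For lower bounds, replace $y^p$ by $-y^p$. $\square$

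**Example 1 (continued).** Remove the inert variable $x_2$. Then $b_k/a_k=2^{-k}$. The KO limit now lies in $[0,1]$, and every value in $(0,1)$ is attained.

## 6. Further Discussions and Remarks

The results of Section 4 show that stationarity, smoothness and an approximate knowledge of the correlation function need not constrain the KO limit at all. A physical interpretation of that limit therefore needs more specific information about the discrepancy.

For linear codes, this conclusion persists under measurement error. Suppose that the data carry uncorrelated centered errors of variance $\varsigma^2$, and replace $\mathbf\Phi$ in (3.1) by $\mathbf\Phi+\tau I$ with fixed $\tau>0$. On $\mathcal N_\Phi(\Omega)$ put $G_n=\sum_i\Phi(\cdot-x_i)\otimes\Phi(\cdot-x_i)$ and
$$r_n(f)=\langle\tau(G_n+\tau I)^{-1}f,f\rangle_\Phi=\min_{a\in\mathbf R^n}\Big\{\Big\|f-\sum_i a_i\Phi(\cdot-x_i)\Big\|_\Phi^2+\tau|a|^2\Big\}.$$
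Then $r_n(f)\to0$ as $h(\mathcal D)\to0$. For $f=\Phi(\cdot-x)$ this follows by averaging over many design points near $x$, and in general by density. The noise-free part of the criterion is $\|\epsilon_\theta\|_\Phi^2-r_n(\epsilon_\theta)$. The random part is affine in $\theta$, and the coefficient of $\theta_i$ has mean zero and variance at most $4\varsigma^2r_n(g_i)/\tau$. So the estimator converges in probability to $\theta'(\Phi)$, and Corollary 4.3 applies.

Our results have several limitations. The kernels constructed are not required to be isotropic, and we have not determined the range over isotropic kernels. We give no bound on the sample size at which $\hat\theta_{KO}$ approaches its limit, and it may be very large when $\delta$ in (4.1) is small. For $d=1$ we have not determined the range for several calibration parameters. Estimated correlation parameters and expensive codes are not treated.

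## Appendix A. Limits of Cosine Sums

Building all forms from rank-one forms by successive limits has a precedent in the closure theorem for elasticity functionals [3]. Lemmas A.1 and A.2 use the standard method of graph convergence [12, Section VIII.7]. Perturbing a linear relation to gain a new direction is familiar from the theory of border rank [8]. The one-dimensional arguments with entire functions are classical; see [18].

Let $\mathcal R$ be the strong closure of the operators $(I+A_\Psi)^{-1}$, with $\Psi$ a cosine sum. Since $H$ is separable, the strong topology is metrizable on contractions, so we may take diagonal sequences. Let $\mathcal A$ be the set of bounded operators $A\ge0$ with $(I+A)^{-1}\in\mathcal R$.

For bounded nonnegative operators, write $A_j\Rightarrow A$ if $(I+A_j)^{-1}\to(I+A)^{-1}$ strongly. This is implied by strong convergence, and $\mathcal A$ is closed under it.

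**Lemma A.1.** *If $A_j\Rightarrow A$, then for each $f\in H$,*
$$(I+\tau A_j+C)^{-1}f\to(I+\tau A+C)^{-1}f,$$
*uniformly for numbers $\tau\ge0$ and operators $C\ge0$ in norm-compact sets. In particular, $\mathcal A$ is a convex cone.*

*Proof.* Put $G_j=(I+A_j)^{-1}(I+A)$. Then $G_j\to I$ strongly and $A_jG_j=A+I-G_j$. For $u=(I+\tau A+C)^{-1}f$ we obtain
$$(I+\tau A_j+C)G_ju=f+(I+C-\tau I)(G_j-I)u.$$
Hence
$$\|(I+\tau A_j+C)^{-1}f-u\|\le(2+\tau+\|C\|)\,\|(G_j-I)u\|.$$
The right side tends to zero uniformly, because $u$ ranges over a compact set. To approximate a nonnegative combination of elements of $\mathcal A$, replace its terms one at a time. $\square$

Given affine coordinates $x=(x_1,\dots,x_d)$, write $e_\lambda(x)=e^{i\pi\lambda\cdot x}$. Let $\Lambda=-\Lambda\subset\mathbf R^d$ be countable, with weights $\mu_\lambda=\mu_{-\lambda}>0$ such that
$$\sum_{\lambda\in\Lambda}\mu_\lambda(1+|\lambda|)^{2m}<\infty.\tag{A.1}$$
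Let $\mathcal X$ be the real Hilbert space of complex sequences with $a_{-\lambda}=\overline{a_\lambda}$ and $\|a\|^2=\sum|a_\lambda|^2/\mu_\lambda<\infty$. By P1, $Ta=\sum a_\lambda e_\lambda$ defines a bounded operator $T:\mathcal X\to H$.

**Lemma A.2.** *Suppose that $\ker T$ is spanned by a unit vector $c$. Let $v:\Lambda\to\mathbf R$ be odd and finitely supported, and put*
$$h=\sum_\lambda i\pi v_\lambda c_\lambda\,x_1e_\lambda .$$
*If $Q$ is the projection onto $(\operatorname{ran}T)^\perp$, then*
$$Q-\frac{Qh\otimes Qh}{1+\|Qh\|^2}\in\mathcal R.\tag{A.2}$$

*Proof.* Define $T_t$ by replacing $e_\lambda$ with $e^{i\pi tv_\lambda x_1}e_\lambda$. As $t\to0$, $(T_t-T)/t$ converges in norm to an operator $T'$ with $T'c=h$. The operator $t^{-2}T_tT_t^*$ corresponds to the cosine series with the shifted frequencies and coefficients $t^{-2}\mu_\lambda$. By (A.1), it is a norm limit of operators $A_\Psi$.

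In $H\oplus\mathcal X$, consider the closed subspaces
$$\Gamma_t=\{(t^{-1}T_ta,a):a\in\mathcal X\},\qquad \Gamma=(\overline{\operatorname{ran}T}\oplus\{0\})+\mathbf R\,(h,c).$$
Taking $a=tb+sc$, with $b\in\mathcal X$ and $s\in\mathbf R$, gives elements of $\Gamma_t$ converging to $(Tb+sh,sc)$. Thus $P_{\Gamma_t}z\to z$ for all $z\in\Gamma$.

Conversely, suppose $(g_t,a_t)\in\Gamma_t$ converges weakly to $(g,a)$ along a sequence $t\to0$. Since $T_ta_t=tg_t\to0$, we have $a=sc$ for some $s$. Moreover, $Qg_t=Qt^{-1}(T_t-T)a_t$ converges weakly to $sQh$. Hence $(g,a)\in\Gamma$. For $z\perp\Gamma$, it follows that $\|P_{\Gamma_t}z\|^2=\langle P_{\Gamma_t}z,z\rangle\to0$. Therefore $P_{\Gamma_t}\to P_\Gamma$ strongly.

The first component of $(I-P_{\Gamma_t})(f,0)$ is $(I+t^{-2}T_tT_t^*)^{-1}f$. The first component of $(I-P_\Gamma)(f,0)$ is the operator in (A.2) applied to $f$. $\square$

Call a symmetric set $Z\subset\mathbf R$ an *augmented lattice* if it consists of all nonzero integers, possibly $0$, and finitely many nonintegers, at least $m+3$ in number. Let
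$$S(z)=\sin(\pi z)\prod_{\zeta\in Z\setminus\mathbf Z}(z-\zeta),$$
divided by $z$ if $0\notin Z$, and put $\rho(z)=1/S'(z)$ for $z\in Z$. Then $|\rho(z)|\asymp(1+|z|)^{-\kappa}$ for an integer $\kappa\ge m+2$. The function $\rho$ is even if $0\in Z$ and odd otherwise.

**Lemma A.3.** *Suppose $\sum_{z\in Z}|a_z|^2/\{(1+z^2)\rho(z)^2\}<\infty$. Then $\sum_{z\in Z}a_ze^{i\pi zx}$ vanishes on $[-1,1]$ if and only if $a$ is a constant multiple of $\rho$.*

*Proof.* By the Cauchy–Schwarz inequality, the series converges in $C^{\kappa-2}[-1,1]$. For $|x|\le1$ we have $e^{i\pi zx}/S(z)=O(n^{-\kappa})$ on the circles $|z|=n+1/2$. The residue theorem gives $\sum_z\rho(z)e^{i\pi zx}=0$.

For the converse, take distinct $\zeta,\zeta'\in Z$. By partial fractions, $S(z)/\{(z-\zeta)(z-\zeta')\}$ is a finite combination of functions $z^j\sin\pi z$ with $j\le\kappa-2$ and $\sin(\pi z)/(z-n)$ with $n\in\mathbf Z$. Up to constants, these are the values at $f=e^{i\pi zx}$ of the functionals
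$$f^{(j)}(1)-f^{(j)}(-1)\quad\text{and}\quad\int_{-1}^1f(x)e^{-i\pi nx}\,dx .$$
Applying the same combination of functionals to the vanishing series gives $a_\zeta S'(\zeta)=a_{\zeta'}S'(\zeta')$. $\square$

Call affine coordinates *adapted* if each $x_k$ has range exactly $[-1,1]$ on $\Omega$, and $\Omega$ contains a segment of length $2$ parallel to the $x_1$-axis.

**Proposition A.4.** *Let $d\ge2$. If a real trigonometric polynomial $g$ is even or odd in adapted coordinates, then $g\otimes g\in\mathcal A$.*

*Proof.* Write $g(-x)=(-1)^\omega g(x)$ with $\omega\in\{0,1\}$, and $x=(x_1,\tilde x)$. Choose a nonempty finite symmetric set $F\subset\mathbf R$ such that
$$g=\sum_{\eta\in Y}g_\eta(x_1)e^{i\pi\eta\cdot\tilde x},\qquad Y=F^{d-1}.$$
For an integer $K>\max F$, put
$$\alpha=1+\frac1{2K},\qquad b=\alpha K,\qquad Y_*=\{\pm b\}^{d-1},\qquad \mathbf Z_*=\mathbf Z\setminus\{0\}.$$
For $N\ge1$, define
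$$\Sigma_{K,N}=(b\mathbf Z_*\times\mathbf R^{d-1})\ \cup\ (\mathbf R\times Y_*)\ \cup\ (\{\alpha n:n\in\mathbf Z,\ |n|>N\}\times Y).$$
Let $P_{K,N}$ be the projection onto the closed span of the real and imaginary parts of $e_\lambda$, $\lambda\in\Sigma_{K,N}$.

*Step 1: there is a choice $N=N(K)$ for which $P_{K,N(K)}\to0$ strongly.*

For real $\varphi\in L_1(\Omega)$, let $k_\varphi\in H$ represent the functional $f\mapsto\int\varphi f$. Then $\|k_\varphi\|\le C\|\varphi\|_{L_1}$. The elements $k_\varphi$ with $\varphi\in C_c^\infty(\operatorname{int}\Omega)$ are dense in $H$, since only $0$ is orthogonal to all of them.

Fix such a $\varphi$, and write $\hat\varphi(\lambda)=\int\varphi e_\lambda$. Let $\varphi_K$ be its convolution with the uniform probability density on $[-1/b,1/b]^d$. For large $K$ it is supported in $\Omega$, and $\varphi_K\to\varphi$ in $L_1$. Its transform vanishes whenever some coordinate of $\lambda$ lies in $b\mathbf Z_*$. This covers the first two pieces of $\Sigma_{K,N}$.

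For the third piece, form the convex combination of the segment of length $2$ and a ball in $\Omega$, with weights $1/\alpha$ and $1-1/\alpha$. This shows that $\Omega$ contains a cylinder $I_0\times U$, where $I_0$ is an interval of length $2/\alpha$ and $U\subset\mathbf R^{d-1}$ is open.

By linear independence of exponentials, for each $\eta\in Y$ there is $\psi_\eta\in L_2(U)$ whose transform is $1$ at $\eta$ and $0$ on the rest of $Y\cup Y_*$. The functions $e^{i\pi\alpha nx_1}$ form an orthogonal basis of $L_2(I_0)$. Define $\chi_\eta\in L_2(I_0)$ by
$$\hat\chi_\eta(\alpha n)=\hat\varphi_K(\alpha n,\eta)\,\mathbf 1\{|n|>N\}.$$
Then $\chi_\eta\to0$ in $L_2$ as $N\to\infty$, and $\hat\chi_\eta$ vanishes on $b\mathbf Z_*\subset\alpha\mathbf Z$. Consequently the transform of
$$\varphi_K-\sum_{\eta\in Y}\chi_\eta(x_1)\psi_\eta(\tilde x)$$
vanishes on all of $\Sigma_{K,N}$. The same holds for the real part of this function, because $\Sigma_{K,N}$ is symmetric. Hence
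$$\limsup_{N\to\infty}\|P_{K,N}k_\varphi\|\le C\|\varphi-\varphi_K\|_{L_1}.$$
A diagonal choice proves the claim. From now on, $\Sigma=\Sigma_{K,N(K)}$.

*Step 2: approximation of $g$.*

The following functions span a dense subspace of $C^m[-1,1]$:
$$e^{i\pi\alpha nx_1}\quad(|n|>N),\qquad e^{i\pi zx_1}\ \text{and}\ x_1e^{i\pi zx_1}\quad(z\in b\mathbf Z_*).$$
To see this, apply an annihilating functional to $e^{i\pi zx_1}$. The result is an entire function of $z$ bounded by $C(1+|z|)^me^{\pi|\operatorname{Im}z|}$. Counting multiplicity, it has at least $2r(1+1/K)/\alpha-O(1)$ zeros in $|z|\le r$. Unless it vanishes identically, Jensen's formula gives
$$2r(1+1/K)/\alpha\le2r+O(\log r),$$
which is impossible because $\alpha<1+1/K$. So the functional annihilates all polynomials and is zero.

Apply this to each $g_\eta$ to approximate $g$ in $C^m([-1,1]^d)$. Take the real part of the approximant, and then its component of parity $\omega$. By P1,
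$$\|g-g_0-h\|\le1/K.\tag{A.3}$$
Here $g_0$ is a real-valued combination of the $e_\lambda$ with $\lambda$ in a finite symmetric set $\Lambda_0\subset\Sigma\cap(\mathbf R\times Y)$. The function $h$ is a real linear combination of
$$\operatorname{Re}(i^{\omega+1}x_1e_\lambda),\qquad\lambda\in D\times Y,\tag{A.4}$$
where $D\subset b\mathbf Z_*$ is finite, symmetric and nonempty.

*Step 3: a set of frequencies with one relation.*

Choose an augmented lattice $Z_1\supset D$ that contains $0$ exactly when $\omega=0$. For $k\ge2$, choose augmented lattices $Z_k\supset F\cup\{0,\pm b\}$. On the grid $Z_1\times\dots\times Z_d$ put $\rho_\lambda=\prod_k\rho_k(\lambda_k)$, where $\rho_k$ is the function $\rho$ of $Z_k$. Then $\rho_{-\lambda}=(-1)^\omega\rho_\lambda$.

Consider the following finite families of parallel lines, all contained in $\Sigma$:
$$\text{level }k:\ \ D\times\{\pm b\}^{k-2}\times\mathbf R\times F^{d-k}\quad(2\le k\le d),\qquad\text{level }d+1:\ \ \mathbf R\times Y_*.$$
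Since $b\notin F$, only lines of consecutive levels meet. Each crossing is a grid point lying on exactly two lines. From any line of level $2$ one can reach every line of level $d+1$ through successive crossings, and every line can be reached from level $2$. Thus the union of the lines is connected.

Let $\Lambda$ consist of $\Lambda_0$ and all grid points lying on exactly one line. A point of $\Lambda_0$ has its second coordinate in $F$. It therefore either lies on no line, or is a grid point lying only on a line of level $2$. In particular, $\Lambda$ contains no crossing. Put $\mu_\lambda=(1+|\lambda|^2)\rho_\lambda^2$ on the lines, and $\mu_\lambda=1$ at the remaining points, which we call isolated. Then (A.1) holds.

Suppose $Ta=0$, and fix a line $L$, parallel to the $k$th axis. For each other line and each isolated point, choose a factor $\lambda_j-\text{const}$ that vanishes on it, as follows. For a line crossing $L$, use $j=k$. For a line or point disjoint from $L$, use a factor that is a nonzero constant on $L$. Let $P$ be the product of these factors. Its restriction $P_L$ to $L$ is a polynomial in $\lambda_k$ with simple zeros exactly at the crossings.

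Apply $P((i\pi)^{-1}\nabla)$ to $Ta=0$, in the sense of distributions on $\operatorname{int}\Omega$. Only the terms on $L$ remain. Since $x_k$ ranges over $(-1,1)$ there,
$$P_L\Big(\frac1{i\pi}\frac d{dx_k}\Big)\sum_{\lambda\in\Lambda\cap L}a_\lambda e^{i\pi\lambda_kx_k}=0\quad\text{on }(-1,1).$$
So this series equals, on $[-1,1]$, a combination of the exponentials belonging to the crossings on $L$. Lemma A.3 gives a constant $\gamma_L$ with $a_\lambda=\gamma_L\rho_\lambda$ on $\Lambda\cap L$. The same lemma then gives, on $\Omega$,
$$Ta=-\sum_{\text{crossings }\{\lambda\}=L\cap L'}(\gamma_L+\gamma_{L'})\rho_\lambda e_\lambda+\sum_{\lambda\text{ isolated}}a_\lambda e_\lambda .$$
This finite sum vanishes exactly when all its coefficients vanish. By connectedness, $\ker T$ is one-dimensional. It is spanned by the sequence that equals $(-1)^ki^\omega\rho_\lambda$ on level $k$ and $0$ at the isolated points. This sequence belongs to $\mathcal X$, and we normalize it to a unit vector $c$.

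*Step 4: passage to the limit.*

On $D\times Y\subset\Lambda$, each $c_\lambda$ is a nonzero real multiple of $i^\omega$. By (A.4), $h$ has the form required in Lemma A.2, so (A.2) holds. Since $\Lambda\subset\Sigma$, Step 1 gives $Q\to I$ strongly as $K\to\infty$. Since $Qg_0=0$, (A.3) gives $Qh\to g$. Therefore $\mathcal R$ contains
$$I-\frac{g\otimes g}{1+\|g\|^2}=(I+g\otimes g)^{-1}.\qquad\square$$

**Proposition A.5.** *If $d\ge2$, every admissible operator belongs to $\mathcal A$.*

*Proof.* We first construct adapted coordinates. Take independent linear functionals $\xi_2,\dots,\xi_d$, and let $v$ be a boundary point of $\Omega-\Omega$ in their common kernel. Let $\xi_1$ be a supporting functional of $\Omega-\Omega$ at $v$. Then $\xi_1(v)>0$ is the length of the interval $\xi_1(\Omega)$, and $\Omega$ contains a translate of the segment $[0,v]$. Shifting and scaling each $\xi_k$ to have range $[-1,1]$ gives adapted coordinates. Any nonzero functional can serve as $\xi_2$.

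If $\Omega$ is centrally symmetric, the origin of these coordinates is its center. Proposition A.4 and P2 then give $g\otimes g\in\mathcal A$ for every even or odd $g\in H$.

Suppose that $\Omega$ is not centrally symmetric. Then two adapted systems have different origins $o_1\ne o_2$. Otherwise a single point $o$ would be mapped to the midpoint of $\xi(\Omega)$ by every functional $\xi$, and the support function of $\Omega-o$ would be even.

Let $g$ be a real trigonometric polynomial whose frequencies satisfy $w\cdot(o_1-o_2)\notin\pi\mathbf Z$. Such polynomials are dense in $H$. For these frequencies, $\cos w\cdot(x-o_1)$ and $\cos w\cdot(x-o_2)$ span both $\cos w\cdot x$ and $\sin w\cdot x$. Hence $g=g_1+g_2$, with $g_i$ a trigonometric polynomial that is even about $o_i$.

Choose $w\ne0$ orthogonal to $o_1-o_2$. The function $u_j=j\cos(jw\cdot(x-o_1))$ is even about both points. With $z_j=g_1-g_2+2u_j$, Proposition A.4 and Lemma A.1 give
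$$\tfrac12\,g\otimes g+\tfrac12\,z_j\otimes z_j=(g_1+u_j)\otimes(g_1+u_j)+(g_2-u_j)\otimes(g_2-u_j)\in\mathcal A.$$
We have $\|z_j\|\ge\max_\Omega|z_j|\to\infty$, while $\langle z_j,k_\varphi\rangle$ stays bounded for every test function $\varphi$. Thus $z_j/\|z_j\|\to0$ weakly, and $z_j\otimes z_j\Rightarrow0$. By Lemma A.1, $g\otimes g\in\mathcal A$. By density, this holds for all $g\in H$.

In both cases the cone $\mathcal A$ contains all admissible operators of finite rank. Any admissible $A$ is the strong limit of $P_nAP_n$, where the $P_n$ project onto increasing finite-dimensional $J$-invariant subspaces with dense union. $\square$

## Appendix B. Technical Proofs

### B.1. Proof of Theorem 4.1

Put $E=E_\Psi$. If (iii) is not required, take $\Psi=0$ and $E=\{0\}$. In either case $JE=E$ and $V\cap E=\{0\}$. By rescaling the kernels, we may assume $\|B\|\le1/2$. Fix $0<\beta<1/4$ and let
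$$B_\beta=B+\beta(I-P_{V+E}).$$
Let $\Pi:H\to V$ be the projection along $E+(V+E)^\perp$. It commutes with $J$. For a self-adjoint operator $X$ on $V$ that commutes with $J$, put
$$R(X)=B_\beta+\Pi^*X\Pi+\beta P_E .$$

If $f=v+e+r$ with $v\in V$, $e\in E$ and $r\perp V+E$, then
$$\langle R(0)f,f\rangle=\|B^{1/2}(v+r)\|^2+\beta\|r\|^2+\beta\|P_Ev+e\|^2 .$$
This expression controls $\|r\|$, then $\|v\|$, then $\|e\|$. So $R(0)$ is bounded below by a positive multiple of $I$, and $R(0)\le\frac34I$. For $X$ in a small closed ball $\mathcal B$ about $0$, the operator $A(X)=R(X)^{-1}-I$ is therefore admissible and norm-continuous in $X$.

A partition of unity approximates $A(X)$ in norm, uniformly on $\mathcal B$, by finite sums $\sum_i\tau_i(X)A(X_i)$ with continuous $\tau_i\ge0$. By Proposition A.5 and Lemma A.1, we can replace the $A(X_i)$ one at a time by operators of cosine sums. A diagonal argument yields cosine sums $\Psi_{j,X}$, with frequencies independent of $X$ and coefficients continuous in $X$, such that
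$$R_j(X):=(I+A_{\Psi_{j,X}})^{-1}\to R(X)\quad\text{strongly, uniformly on }\mathcal B.$$

Define
$$\Phi_{j,X}=\Phi_0+\Psi_{j,X}+M_j\Psi,\qquad M_j=j\max_{X\in\mathcal B}\{1+\Psi_{j,X}(0)\}.$$
If $\Psi(0)=1$, then $|\Phi_{j,X}/\Phi_{j,X}(0)-\Psi|\le2/j$ everywhere. Let $\iota:E\to H$ be the inclusion. The Woodbury identity gives, with $R_j=R_j(X)$,
$$R_{\Phi_{j,X}}=R_j-R_j\iota\,\{M_j^{-1}(A_\Psi|_E)^{-1}+\iota^*R_j\iota\}^{-1}\iota^*R_j .$$
Since $R(X)\iota=\beta\iota$ and $E$ is finite-dimensional, the subtracted term converges in norm to $\beta P_E$, uniformly in $X$. Hence
$$R_{\Phi_{j,X}}\to B_\beta+\Pi^*X\Pi\quad\text{strongly, uniformly on }\mathcal B.\tag{B.1}$$

Consider the continuous map
$$X\mapsto X-P_V(R_{\Phi_{j,X}}-B)|_V .$$
Its values are self-adjoint and commute with $J$. By (B.1), it tends to zero uniformly on $\mathcal B$. For large $j$, Brouwer's theorem gives a fixed point $X_j\in\mathcal B$, and $X_j\to0$. The kernels $\Phi_{j,X_j}$ satisfy (ii), and (iii) when required, and their operators converge strongly to $B_\beta$. Since $\|B_\beta-B\|\le\beta$, a diagonal sequence with $\beta\to0$ also satisfies (i). $\square$

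### B.2. Proofs of Theorems 4.2 and 4.4

For Theorem 4.4 set $\theta_0=\theta^*$. Write $\epsilon_0=\epsilon_{\theta_0}$. Let $V$ be spanned by $\epsilon_0,\dot\epsilon_1,\dots,\dot\epsilon_q$ and their images under $J$. For $\theta\ne\theta_0$, define
$$u_\theta=\frac{\epsilon_\theta-\epsilon_0}{|\theta-\theta_0|},\qquad r_\theta=\frac{\epsilon_\theta-\epsilon_0-\sum_i(\theta-\theta_0)_i\,\dot\epsilon_i}{|\theta-\theta_0|^2}.$$
By A1, both families are relatively compact in $H$. If $B$ is self-adjoint and
$$\langle B\epsilon_0,\dot\epsilon_i\rangle=0,\qquad i=1,\dots,q,\tag{B.2}$$
then
$$\frac{\langle B\epsilon_\theta,\epsilon_\theta\rangle-\langle B\epsilon_0,\epsilon_0\rangle}{|\theta-\theta_0|^2}=2\langle B\epsilon_0,r_\theta\rangle+\langle Bu_\theta,u_\theta\rangle.\tag{B.3}$$

It suffices to find an admissible $B$, positive definite on $V$, for which (B.2) holds and (B.3) has a positive lower bound. Indeed, by Theorem 4.1(ii) the operators $R_{\Phi_j}$ then satisfy (B.2) too. By Theorem 4.1(i) and compactness, their expressions (B.3) converge uniformly in $\theta$. So $\theta'(\Phi_j)=\theta_0$ for large $j$.

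For Theorem 4.4, take $\langle Bf,g\rangle=\int_\Omega fg$. Equation (B.2) is the first-order condition at $\theta^*$. The lower bound follows from the Hessian condition, uniqueness of $\theta^*$ and compactness of $\Theta$.

For the first assertion of Theorem 4.2, put $E=\{0\}$. For the second, write $\Upsilon$ as a mixture of cosines by Bochner's theorem. Discretizing the mixture gives a cosine sum $\Psi$ with $\Psi(0)=1$ and $|\Psi-\Upsilon|<\delta/2$ on $\Omega-\Omega$. We choose its frequencies in the dense set of A4, avoiding the finitely many that occur in trigonometric polynomials in $V$, and put $E=E_\Psi$. In both cases, A3 gives
$$V\cap E=\{0\},\qquad\epsilon_\theta\notin W+E\quad(\theta\ne\theta_0).\tag{B.4}$$

By A2 and (B.4), there is a bounded linear functional $\ell$ that equals $1$ on each part of $\epsilon_0$ and vanishes on $E$ and on every $\dot\epsilon_i$. For $\beta>0$, define
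$$\langle Bf,g\rangle=\langle(I-P_{W+E})f,g\rangle+\beta\sum_s\ell(f_s)\ell(g_s),$$
where the sum runs over the parts. This operator is admissible and its null space is $E$. Also $\langle B\epsilon_0,g\rangle=\beta\ell(g)$, so (B.2) holds.

The limit points of $u_\theta$ as $\theta\to\theta_0$ are nontrivial combinations of the $\dot\epsilon_i$. Hence the compact closure of $\{u_\theta\}$ is disjoint from $W+E$, and has distance $\gamma>0$ from it. The right side of (B.3) is at least $\gamma^2-2\beta\sup_\theta|\ell(r_\theta)|$, which is positive for small $\beta$. Finally, Theorem 4.1(iii) gives (4.1). $\square$

### B.3. Proof of Theorem 5.1

Entire functions with real zeros play a central role in the prediction theory of stationary processes on an interval [4]. We use an elementary discrete form of that idea.

For $n\ge2$, let
$$\Delta_1f(x)=f(x+\tfrac1n)-f(x-\tfrac1n),\qquad\Delta_2f(x)=f(x+\tfrac1n)-2f(x)+f(x-\tfrac1n).$$
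Fix a sign $s$, and put $\omega=0$ if $s=+$ and $\omega=1$ if $s=-$. For a real polynomial $P$ of degree at most $n-\omega$, define
$$L_P(f)=\big(\Delta_1^\omega P(\Delta_2)f\big)(0).$$
Then
$$\hat L_P(z):=L_P(e^{izx})=\{2i\sin(z/n)\}^\omega P(2\cos(z/n)-2).\tag{B.5}$$
By a dimension count, the $L_P$ are exactly the linear functionals of the values of $f_s$ on the grid $\{j/n:|j|\le n\}$.

*Sufficiency.* Let $\Phi$ be any stationary kernel whose native space contains $f$ and $g$. Even and odd functions are orthogonal, so it is enough to show $\langle f_s,g_s\rangle_\Phi\ge0$. This is clear under (i). Under (ii), we may assume $f_s,g_s\in\mathcal M$.

Let $\mu$ be the spectral measure of $\Phi$. The squared dual norm of $L_P$ is $\int|\hat L_P|^2d\mu$. By (B.5), this is the integral of $P^2$ against a positive measure on $[-4,0]$, and it is positive for $P\ne0$. Let $P_0,\dots,P_{n-\omega}$ be the orthonormal polynomials of that measure, with positive leading coefficients. Their zeros lie in $[-4,0]$, so all their coefficients are nonnegative.

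The operators $\Delta_1$ and $\Delta_2$ preserve polynomials with nonnegative coefficients. Hence $L_{P_k}\ge0$ on $\mathcal M$. With the grid as the design,
$$f_s(\mathbf x)^{\rm T}\mathbf\Phi^{-1}g_s(\mathbf x)=\sum_kL_{P_k}(f_s)L_{P_k}(g_s)\ge0 .$$
Now let $n\to\infty$ and use (2.1).

*Necessity.* Let $\mathcal U$ be the set of polynomials of degree exactly $n-\omega$ with positive leading coefficient and all zeros simple and in $(-4,0)$. It is open and connected. We first show that
$$L_P(f)L_P(g)\ge0\quad\text{for all }P\in\mathcal U.\tag{B.6}$$

Fix $P\in\mathcal U$, and let $u_P\in H$ represent $L_P$. The function $\hat L_P$ is a trigonometric polynomial of degree $n$ in $z/n$, with $2n$ simple real zeros per period. It therefore has no other zeros, and $|\hat L_P(z)|\ge ce^{|\operatorname{Im}z|}$ outside small discs around them. Enumerate the zeros as $z_1,z_2,\dots$. Choose a real $b$ with $\hat L_P(b)\ne0$, put $b_k=b+2\pi nk$, and let
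$$\Psi_j(x)=\sum_{k\le j}\{j\cos(z_kx)+k^{-2}\cos(b_kx)\}.$$

The forms $q_j(u)=\langle(I+A_{\Psi_j})u,u\rangle$ increase with $j$. Write $\hat u(z)=\langle e^{izx},u\rangle$, extending the inner product complex-linearly. Then $\sup_jq_j(u)<\infty$ exactly when
$$\hat u(z_k)=0\ \text{ for all }k,\qquad\sum_kk^{-2}|\hat u(b_k)|^2<\infty .$$
By P1, $\hat u$ is entire and bounded by $C(1+|z|)^me^{|\operatorname{Im}z|}$. The first condition and Liouville's theorem make $\hat u/\hat L_P$ a polynomial, and the second makes it constant. By P2, $\sup_jq_j(u)<\infty$ if and only if $u\in\mathbf Ru_P$.

The operators $R_j=(I+A_{\Psi_j})^{-1}$ decrease to a strong limit $R\ge0$. For $v\in H$ and $j\ge k$, we have $q_k(R_jv)\le q_j(R_jv)\le\|v\|^2$. Hence $Rv\in\mathbf Ru_P$, so $R=\gamma\,u_P\otimes u_P$ with $\gamma\ge0$. The inequality $\|u_P\|^4\le\langle R_ju_P,u_P\rangle\,q_j(u_P)$ shows that $\gamma>0$. Thus
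$$0\le\langle f,g\rangle_{\Phi_0+\Psi_j}\to\gamma L_P(f)L_P(g),$$
which proves (B.6).

Suppose now that (i) fails for the sign $s$. If $f_s$ were a negative multiple of $g_s\ne0$, then (B.6) would force $L_P(g)=0$ on the open set $\mathcal U$. So $g_s$ would vanish on every grid, which is impossible. Hence $f_s$ and $g_s$ are linearly independent, and so are their restrictions to the grid for large $n$.

The linear map $P\mapsto(L_P(f),L_P(g))$ is then onto $\mathbf R^2$, so the image of $\mathcal U$ is open and connected. By (B.6), it lies in the open first quadrant or in the open third quadrant. Replacing $(f,g)$ by $(-f,-g)$ if necessary, we may assume that the first case occurs for infinitely many $n$. For these $n$, both $L_P(f)$ and $L_P(g)$ are nonnegative on the closure of $\mathcal U$. This closure contains
$$P^{(k)}(t)=t^k(t+4)^{n-\omega-k},\qquad0\le k\le n-\omega .$$

Consider the Bernstein polynomial
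$$\mathsf B_nf(x)=\sum_{j=-n}^nf(j/n)\binom{2n}{n+j}\Big(\frac{1+x}2\Big)^{n+j}\Big(\frac{1-x}2\Big)^{n-j}.$$
For $f=e^{izx}$ it equals $\{\cos(z/2n)+ix\sin(z/2n)\}^{2n}$. On the other hand, (B.5) gives
$$\hat L_{P^{(k)}}(z)=4^n\{i\sin(z/2n)\}^{2k+\omega}\{\cos(z/2n)\}^{2n-2k-\omega}.$$
A grid functional is determined by its values on exponentials. Therefore
$$\mathsf B_nf_s(x)=4^{-n}\sum_{k=0}^{n-\omega}\binom{2n}{2k+\omega}L_{P^{(k)}}(f)\,x^{2k+\omega}.$$

Along our subsequence these polynomials have nonnegative coefficients with sum $f_s(1)$, and they converge uniformly to $f_s$. Pass to a further subsequence on which each coefficient converges. The limits are nonnegative and summable, and their power series equals $f_s$ on $(-1,1)$, hence on $[-1,1]$ by continuity. Thus $f_s\in\mathcal M$. The same argument gives $g_s\in\mathcal M$, so (ii) holds. $\square$
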